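# The Price of Source Reconstruction in Multiple Key-cast

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multiple key-cast problem of Langberg and Effros, one source delivers pairwise independent keys to $\ell$ terminal sets over an acyclic network with unit-capacity edges. We ask exactly how much rate can be lost if terminals must reconstruct source bits and derive their keys from them. On networks meeting the known conditions for unit key rate, the worst-case rate was known to lie between $1/2$ and $3/4$, both with and without secrecy.

We show that the two settings have different answers. Without secrecy, the worst case over networks of key capacity at least 1 is $1/\varphi\approx0.618$, where $\varphi$ is the golden ratio. Moreover, on no non-secure network can Shannon-type inequalities prove a loss factor above $\varphi$. With one eavesdropped node, the worst case is $3/4$.

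For $d$-vertex-connected networks with $t$ eavesdropped nodes, we find the exact worst case whenever $d\ge 2t$. For all $t<d$, a fraction $2/e$ of the guaranteed rate $d-t$ survives, and this constant is optimal. Under general secrecy constraints, the loss factor is at most $\ell/2$, and it reaches $\ell/\log_2(\ell+1)$ for infinitely many $\ell$.

## I. Introduction

Many network protocols begin by handing a random key to each of several groups of users. Since the value of such a key is irrelevant, a terminal may output a mixture of the source's bits without being able to recover any of them. Langberg and Effros introduced this task for noiseless networks under the name *key-cast* [1]–[3]. To measure what mixing is worth, they compare it with *source reconstruction* (SR), in which each terminal decodes some source bits and computes its key from them.

With one source and one key, SR costs nothing, while with several sources the loss is unbounded [1, Thms. 3.1 and 3.4]. The case of one source and many keys is studied in [2]. That work gives combinatorial conditions for unit key rate, both without secrecy and against one eavesdropped node. In each setting it exhibits networks that meet the conditions and have SR rate at most $3/4+\epsilon$, and it remarks that SR rate $1/2$ is always possible. Sayyari and Langberg later showed that $d$-vertex connectivity guarantees key rate $d-t$ against $t$ eavesdropped nodes [4], and they also treated adversarial errors [5]. To our knowledge, $1/2$ and $3/4$ remain the best bounds on the single-source SR rate.

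This work asks for the exact price of source reconstruction. In the non-secure unit-rate setting, neither known bound is tight, and the worst-case SR rate is $1/\varphi=(\sqrt5-1)/2$. The new obstruction is depth. Edges that carry uncoded bits must overlap, so together they convey less than their capacity, and this loss accumulates from layer to layer.

In the secure setting of [2], we give a scheme that attains $3/4$. It extends to the networks of [4], where it is worst-case optimal for $d\ge 2t$ and always retains a fraction $2/e$ of $d-t$. Finally, we show that general secrecy constraints make the price nearly linear in the number of keys, even with a single source.

Several tools are borrowed. Our colorings are variants of those in [2], and our converses refine its Plotkin-type averaging [6]. The secure scheme propagates a product-matrix code [7], as in [8], [2], [4], written in the repair-by-transfer coordinates of [9]. Extracting keys from randomly overlapping sets of bits is familiar from key predistribution [10], [11].

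Section II gives the model. Sections III and IV state the non-secure and secure results and present the schemes. Section V proves the converses and treats general secrecy. Three technical arguments appear in the Appendix.

## II. Model

We use the model of [2] and write $[\ell]=\{1,\dots,\ell\}$.

**• Instances:** An instance $\mathcal I=(G,s,\{D_i\}_{i=1}^\ell,\{\mathcal B_i\}_{i=1}^\ell)$, with $\ell\ge2$, consists of an acyclic graph $G=(V,E)$ with unit-capacity and possibly parallel edges, a source $s$, disjoint nonempty terminal sets $D_i$, and families $\mathcal B_i$ of edge sets. The source has no incoming edges, terminals have no outgoing edges, and every node is reachable from $s$. The instance is *non-secure* if every $\mathcal B_i$ is empty. We fix a topological order on the edges.

**• Codes:** The source holds independent uniform bits, of which a code uses finitely many. At blocklength $n$, an edge $e$ leaving $u$ carries an $n$-bit message $X_e$. This message is a function of the source bits if $u=s$, and of $X_{{\rm In}(u)}$ otherwise.

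**Definition II.1 (Key rate).** A code has rate $R$ if there are pairwise independent keys $K_1,\dots,K_\ell$, each uniform on $Rn$ bits, such that every terminal in $D_i$ decodes $K_i$ and $I(K_i;X_\beta)=0$ for all $\beta\in\mathcal B_i$. The supremum of such rates is $\mathbf R(\mathcal I)$.

**Definition II.2 (Source reconstruction).** An SR code is a code in which each $K_i$ is a function of a set $M_i$ of source bits that every terminal in $D_i$ decodes. The supremum of the rates of SR codes is $\mathbf R_{\rm SR}(\mathcal I)$.

In [2], the terminals of $D_i$ may decode different sets. The two definitions agree, because a function of each of several sets of independent bits is a function of their intersection.

**• Linear codes:** Our schemes group source bits into a set $\Omega$ of symbols over a large field $F$ of characteristic 2. A collection of linear combinations is identified with a subspace of $F^\Omega$. Its entropy, in symbols, is its dimension, and two subspaces are independent exactly when they meet trivially. We write $\langle M\rangle$ for the span of $M\subseteq\Omega$.

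**Lemma II.1 (General position).** Let $\mathcal P$ be a family of subspaces of a finite-dimensional $F$-space $Y$, with $0\in\mathcal P$ and $|F|>2^L|\mathcal P|$. There are $y_1,\dots,y_L\in Y$ such that, for all $P\in\mathcal P$ and $A\subseteq[L]$,
$$\dim\big(P+{\rm span}\{y_a:a\in A\}\big)=\min\{\dim P+|A|,\ \dim Y\}.$$

*Proof:* Choose each vector outside all proper subspaces generated by a member of $\mathcal P$ and some of the earlier vectors. Fewer than $|F|$ proper subspaces cannot cover $Y$. ∎

## III. Results

### A. Non-secure case

Let $\varphi=(1+\sqrt5)/2$. The instances with $\mathbf R(\mathcal I)\ge1$ are characterized combinatorially in [2, Thm. III.1]. Our first theorem determines their worst-case SR capacity.

**Theorem III.1 (Non-secure source reconstruction).** Every non-secure instance with $\mathbf R(\mathcal I)\ge1$ has $\mathbf R_{\rm SR}(\mathcal I)\ge1/\varphi$. For every $\epsilon>0$, there is a non-secure instance with $\mathbf R(\mathcal I)=1$ and $\mathbf R_{\rm SR}(\mathcal I)\le1/\varphi+\epsilon$.

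At other key rates, the same constant is the limit of what Shannon-type inequalities can prove. We formalize this with the usual polymatroid relaxation [12]. A polymatroid is a monotone submodular set function $h$ with $h(\emptyset)=0$, and we write $h(A|B)=h(A\cup B)-h(B)$.

**Definition III.1 (Polymatroid bound).** For a non-secure instance, $\mathbf R^{\rm poly}_{\rm SR}(\mathcal I)$ is the supremum of those $R$ for which there exist a finite set $\Omega$, subsets $M_i\subseteq\Omega$, and a polymatroid $h$ on $E\cup\Omega\cup\{k_1,\dots,k_\ell\}$ such that:

- $h$ is additive on $\Omega$, and $h(A|\Omega)=0$ for all $A$.
- $h(e)\le1$ for every edge, and $h(e|{\rm In}(u))=0$ if $e$ leaves $u\ne s$.
- $h(M_i|{\rm In}(\tau))=0$ for every $\tau\in D_i$, and $h(k_i|M_i)=0$.
- $h(k_i)=R$, and $h(k_i,k_j)=2R$ for $i\ne j$.

The normalized entropies of an SR code satisfy these conditions, so $\mathbf R_{\rm SR}\le\mathbf R^{\rm poly}_{\rm SR}$.

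**Theorem III.2 (Limit of Shannon-type converses).** Every non-secure instance satisfies $\mathbf R^{\rm poly}_{\rm SR}(\mathcal I)\ge\mathbf R(\mathcal I)/\varphi$. The constant is best possible.

The converse of Theorem III.1 is proved in Section V-A, and Theorem III.2 in Appendix B.

### B. Proof of Theorem III.1, achievability

We start from a coloring that is essentially the one in [2]. Appendix A gives a short proof.

**Lemma III.1.** If a non-secure instance has $\mathbf R(\mathcal I)\ge1$, its edges can be colored, with colors $1,\dots,\ell$ and additional *private* colors, so that:

1. If all edges entering a node $u\neq s$ have the same color, then all edges leaving $u$ have that color.
2. If all edges entering a terminal in $D_i$ have the same color, then that color is $i$.

It therefore suffices to give each color a message so that color $i$ contains $M_i$ and any two colors determine all the source symbols.

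**• The uncoded part:** Fix a rational $p=a/a'\in(0,1)$. Let $\Omega=[a']^\ell\times[2]$, let $T=|\Omega|$, and let $M_i=\{\omega\in\Omega:\omega_i\le a\}$. Then $|M_i|=pT$ and $|M_i\cap M_j|=p^2T$ for $i\ne j$. Define the integers
$$q=\frac{(1-p)^2T}{2},\qquad N=pT+q=\frac{(1+p^2)T}{2},\qquad \rho=\frac{(2p-p^2)T}{2}.$$

**• The coded part:** Take a long list of vectors of $F^\Omega$ in general position with respect to all the spaces $\langle M_i\rangle$ and $\langle M_i\cup M_j\rangle$. For $i\in[\ell]$, let $W_i$ be spanned by $M_i$ and $q$ of these vectors. For a private color $c$, let $W_c$ be spanned by $N$ of them. No vector is used twice.

Every $W_c$ has dimension $N$, and
$$W_c+W_{c'}=F^\Omega\qquad\text{for }c\ne c'. \tag{1}$$
For two colors $i,j\in[\ell]$, this holds because $|M_i\cup M_j|+2q=T$. In the other cases it holds because $2N\ge T$.

An edge of color $c$ carries a basis of $W_c$. By (1) and Lemma III.1, every node can compute its outgoing messages, and every terminal in $D_i$ decodes $M_i$.

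**• The keys:** We choose $\rho$-dimensional subspaces $U_i\subseteq\langle M_i\rangle$ in order. The space $U_i$ is spanned by vectors in general position in $\langle M_i\rangle$ with respect to $\langle M_i\cap M_j\rangle$ for $j>i$, and $U_j\cap\langle M_i\rangle$ for $j<i$.

Since $\rho+p^2T\ge pT$, for $j>i$ we get
$$\dim(U_i\cap\langle M_j\rangle)=\rho+p^2T-pT=pT-\rho .$$
Thus $U_i\cap\langle M_j\rangle$ has codimension $\rho$ in $\langle M_j\rangle$, and the later choice of $U_j$ meets it trivially. The keys $U_i$ are therefore pairwise independent. Their rate is $\rho/N=(2p-p^2)/(1+p^2)$.

Because $\varphi^2=1+\varphi$,
$$1+p^2-\varphi(2p-p^2)=(\varphi p-1)^2. \tag{2}$$
So the rate tends to $1/\varphi$ as $p\to1/\varphi$. ∎

## IV. Secure case

Let $1\le t<d$. A *$(d,t)$-instance* is an instance with the following two properties.

- Every node other than $s$ is reached from $s$ by $d$ paths that share only their endpoints. Parallel edges from $s$ count as different paths.
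- The family $\mathcal B_i$ consists of the sets $\bigcup_{v\in A}{\rm In}(v)$, where $A\subseteq V\setminus(D_i\cup\{s\})$ and $|A|\le t$.

Every $(d,t)$-instance has $\mathbf R(\mathcal I)\ge d-t$, and this guarantee cannot be raised [4, Sec. IV]. Define
$$\Delta=\frac{d(d+1)}2,\qquad p^*=\min\Big\{\frac2{d+1},\frac1{t+1}\Big\},\qquad \Phi(d,t)=\Delta\,p^*(1-p^*)^t,$$
$$d_0(t)=(t+1)\Big(1+\frac1{2t}\Big)^{t-1},\qquad \kappa_k=\frac{(2k+1)k^k}{(k+1)^{k+1}} .$$
Appendix C shows that $d_0(t)\le2t$, and that $\kappa_k$ decreases from $\kappa_1=3/4$ to the limit $2/e$.

**Theorem IV.1 (Secure source reconstruction).** Let $1\le t<d$.

(a) For every $\epsilon>0$, some $(d,t)$-instance has $\mathbf R(\mathcal I)=d-t$ and $\mathbf R_{\rm SR}(\mathcal I)\le\Phi(d,t)+\epsilon$.

(b) If $d\ge d_0(t)$, and in particular if $d\ge2t$, every $(d,t)$-instance has $\mathbf R_{\rm SR}(\mathcal I)\ge\Phi(d,t)$.

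(c) Every $(d,t)$-instance has $\mathbf R_{\rm SR}(\mathcal I)\ge\kappa_{\lfloor d/2\rfloor}(d-t)>\frac2e(d-t)$. The constant $\kappa_{\lfloor d/2\rfloor}$ is best possible at $t=\lfloor d/2\rfloor$.

For $(d,t)=(2,1)$, part (b) holds even if non-terminal nodes have only two edge-disjoint paths from $s$.

The last sentence covers the conditions of [2, Thm. IV.1]. Since $\Phi(2,1)=3/4$, the upper bound of [2, Thm. IV.2] is optimal. For $d\ge2t+1$, the worst-case SR capacity takes the form
$$\Phi(d,t)=d\Big(\frac{d-1}{d+1}\Big)^t .$$

### A. Proof of Theorem IV.1, achievability

**• Labels:** We label the edges leaving $s$ and the non-terminal nodes $v\ne s$. Every other edge takes the label of its tail. We need two properties:

- Each terminal has $d$ incoming edges with distinct labels.
- Each non-terminal $v\ne s$ has $d$ incoming edges whose labels are either distinct or all equal to the label of $v$.

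In a $(d,t)$-instance, it suffices to make all the assigned labels distinct.

Under the weaker hypothesis for $d=2$, give the source edges distinct labels and process the nodes in topological order. A node inherits the label of its incoming edges if they all agree, and receives a new label otherwise. It has at least two incoming edges, so the second property holds. Every path from $s$ that ends in an edge labeled $\lambda$ passes through the node or source edge where $\lambda$ was introduced. Two disjoint paths to a terminal therefore end in different labels, which gives the first property.

**• Source coordinates:** Choose vectors $z_0,\dots,z_d\in F^d$, and a vector $x_\lambda\in F^d$ for each label, so that any $d$ of all these vectors are independent. Distinct Vandermonde vectors suffice.

In one block, the source takes $\Delta$ symbols $\omega_{ab}=\omega_{ba}$, for $0\le a<b\le d$. It forms the symmetric $d\times d$ matrix $S$ with
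$$z_a^{\sf T}Sz_b=\omega_{ab}\qquad(a\ne b).$$
To see that this defines a linear bijection, suppose that all these products vanish. Each $z_a$ is a combination of the other $d$ vectors, so $z_a^{\sf T}Sz_a=0$ as well, and hence $S=0$. Both spaces have dimension $\Delta$.

Thus $S$ is uniform, and knowing $Sz_a$ is equivalent to knowing the $d$ source symbols $\omega_{ab}$ with $b\ne a$.

**• One block:** A non-terminal node with label $\mu$ learns $Sx_\mu$. If its $d$ chosen edges have distinct labels, the edge labeled $\lambda$ carries $x_\lambda^{\sf T}Sx_\mu$. Its tail can compute this symbol, since it knows $Sx_\lambda$ and $S$ is symmetric. If all $d$ labels equal $\mu$, the edges carry the coordinates of $Sx_\mu$.

Each terminal set has a *state* $\sigma_i\in\{0,\dots,d\}\cup\{\bot\}$ in the block. If $\sigma_i=a$, its terminals learn $Sz_a$ from $d$ edges with distinct labels, in the same way. If $\sigma_i=\bot$, they receive nothing. All other edges are silent.

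**• Many blocks:** Fix a rational $p\in(0,2/(d+1)]$ and put $\theta=(d+1)p/2$. We run $N$ blocks on disjoint source symbols. Their state vectors are fixed in advance, so that in a uniformly chosen block the $\sigma_i$ are independent, with
$$\Pr(\sigma_i=a)=p/2\quad(0\le a\le d),\qquad \Pr(\sigma_i=\bot)=1-\theta .$$
Let $M_i$ be the set of source symbols that $D_i$ decodes over all blocks.

**• Secrecy:** If $y_1,\dots,y_k,z$ are independent vectors, then $Sz$ has $d-k$ symbols of entropy given $Sy_1,\dots,Sy_k$. Indeed, in a basis that begins with these vectors, $S$ is still a uniform symmetric matrix. Its row $k+1$ has exactly $d-k$ entries that do not occur in the first $k$ rows.

Consider an eavesdropper on $K_i$. It sees terminals from a collection $J\not\ni i$ of $j$ terminal sets, and non-terminal nodes with $m$ distinct labels, where $j+m\le t<d$. Let $\sigma(J)$ be the set of states of $J$ in a block.

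If $\sigma_i=\bot$ or $\sigma_i\in\sigma(J)$, the block contributes nothing to the conditional entropy of $M_i$. If $\sigma_i=a\notin\sigma(J)$, it contributes
$$\big|\{b\in\{0,\dots,d\}:b\ne a,\ b\notin\sigma(J)\}\big|-m .$$
The set $\sigma(J)$ avoids one given value with probability $(1-p/2)^j$, and two given values with probability $(1-p)^j$. So the conditional entropy of $M_i$ is $N\,\Gamma(j,m)$ symbols, where
$$\Gamma(j,m)=\theta\big[d(1-p)^j-m(1-p/2)^j\big].$$

The function $\Gamma$ decreases in $m$. Hence every eavesdropper's view meets $\langle M_i\rangle$ in a subspace of codimension at least $NR_p$, where
$$R_p=\min_{0\le j\le t}\Gamma(j,t-j).$$
By Lemma II.1, some subspace of $\langle M_i\rangle$ of dimension $NR_p$ meets all these views trivially. We take it as $K_i$.

Since $K_i$ is independent of the view of a terminal in any other set, the keys are pairwise independent. Each edge carries $N$ symbols, so $\mathbf R_{\rm SR}(\mathcal I)\ge R_p$. The lower bounds in (b) and (c) now follow from the next claim, proved in Appendix C.

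**Claim IV.1.** If $d\ge d_0(t)$, then $R_{p^*}=\Phi(d,t)$. If $k=\lfloor d/2\rfloor$ and $p=1/(k+1)$, then $R_p\ge\kappa_k(d-t)$ for all $1\le t<d$. Moreover, $\Phi(d,k)=\kappa_k(d-k)$.

The last identity and part (a) show that the constant in (c) is best possible. Part (a) is proved in Section V-B. ∎

## V. Limitations of source reconstruction

The converses below hold for arbitrary, possibly nonlinear, codes. All terminal sets in them are singletons. Given sets $M_i$, we write $p_b$ for the fraction of them that contain the bit $b$.

### A. The non-secure case: converse of Theorem III.1

**• The network:** Fix $m\ge2$ and $L\ge1$. The source has two edges to a *hub* of depth 0. Each hub $x$ of depth less than $L$ has one edge to each of $m$ new relays $y_1,\dots,y_m$. Each relay has one edge to a terminal of its own. For each pair $\{i,j\}$, a new hub $x_{ij}$, one level deeper than $x$, has one edge from $y_i$ and one from $y_j$.

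This instance has $\mathbf R(\mathcal I)=1$. To achieve rate 1, take two source symbols $u,v$, give each relay its own $\alpha\in F$, and send $u+\alpha v$ on all edges at that relay. Every hub recovers both symbols. No higher rate is possible, since terminals have in-degree 1.

**• One level:** Fix an SR code of rate $R$, and let $H_x=H(X_{{\rm In}(x)})\le2n$. Consider a hub $x$ of depth less than $L$. Let $Y_i$ be the message on $(x,y_i)$, and let $M_i$ be the set decoded by the terminal of $y_i$.

Since $Y_i$ determines $M_i$, we have $|\bigcup_iM_i|\le H_x$. For $i\ne j$ we also have
$$|M_i\cup M_j|\ge2Rn,\qquad H_{x_{ij}}\le2n-I(Y_i;Y_j)\le2n-|M_i\cap M_j|. \tag{3}$$
The first inequality holds because the two keys are independent.

Apply (2) to each $p_b$ and sum over $b\in\bigcup_iM_i$. This gives
$$\frac1{m^2}\sum_{i,j}\big(\varphi|M_i\cup M_j|-|M_i\cap M_j|\big)=\sum_b\big(\varphi(2p_b-p_b^2)-p_b^2\big)\le H_x .$$
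The terms with $i=j$ are nonnegative. So some pair $i\ne j$ satisfies
$$\varphi|M_i\cup M_j|-|M_i\cap M_j|\le\frac m{m-1}H_x\le H_x+\frac{2n}{m-1}.$$
Combining this with (3) yields
$$H_{x_{ij}}\le H_x+2n\Big(1+\frac1{m-1}-\varphi R\Big).$$

**• Iteration:** Follow such pairs from depth 0 to depth $L$. The entropy starts at no more than $2n$ and ends nonnegative. Hence
$$R\le\frac1\varphi\Big(1+\frac1{m-1}+\frac1L\Big).$$
Taking $m$ and $L$ large completes the proof. ∎

### B. The secure case: proof of Theorem IV.1(a)

The network has intermediate nodes $v_1,\dots,v_d$. Node $v_k$ has one edge from each of $v_1,\dots,v_{k-1}$ and $d-k+1$ edges from $s$. Each of $\ell>t$ terminals has one edge from every $v_k$. This is the cut-set pattern of regenerating codes [13].

The network defines a $(d,t)$-instance, so $\mathbf R(\mathcal I)\ge d-t$ by [4]. An eavesdropper at $v_1,\dots,v_t$ knows $t$ of the $d$ messages entering any terminal, so $\mathbf R(\mathcal I)=d-t$.

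Fix an SR code of rate $R$. The source has $\Delta$ outgoing edges, and each terminal has $d$ incoming edges. Therefore
$$\Big|\bigcup_iM_i\Big|\le\Delta n,\qquad\sum_bp_b\le dn .$$

If $i\notin\{j_1,\dots,j_t\}$, then $K_i$ is a function of $M_i$ and is independent of $M_{j_1}\cup\dots\cup M_{j_t}$. Thus
$$Rn\le|M_i\setminus(M_{j_1}\cup\dots\cup M_{j_t})|.$$
Choose the $t+1$ indices independently and uniformly. With $\psi(p)=p(1-p)^t$, we obtain
$$(1-t/\ell)Rn\le\sum_b\psi(p_b).$$

The function $\psi$ vanishes at 0, is concave and increasing on $[0,1/(t+1)]$, and is decreasing afterwards. Its tangent $c_0+c_1p$ at $p^*$ therefore has $c_0,c_1\ge0$ and dominates $\psi$ on $[0,1]$. Either $p^*=1/(t+1)$, in which case $c_1=0$, or $p^*=d/\Delta$. In both cases,
$$\sum_b\psi(p_b)\le(c_0\Delta+c_1d)n=\Delta\psi(p^*)n .$$
So $R\le\Phi(d,t)/(1-t/\ell)$, and we take $\ell$ large. ∎

### C. General secrecy constraints

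With unrestricted families $\mathcal B_i$, the price is no longer bounded.

**Theorem V.1 (General secrecy).** Every instance satisfies $\mathbf R_{\rm SR}(\mathcal I)\ge\frac2\ell\mathbf R(\mathcal I)$. For $\ell=2^k-1$ with $k\ge2$, there is an instance with $\mathbf R(\mathcal I)=1$ and $\mathbf R_{\rm SR}(\mathcal I)=k/\ell$.

*Proof:* For the first statement, we apply the pre-encoding of [1, Thm. 3.1] to pairs of keys. In a code of rate $R$, the pair $(K_i,K_{i+1})$ is uniform on $2Rn$ bits, with indices taken modulo $\ell$. All its values have equally many preimages. A bijective pre-encoding at the source therefore turns the pair into $2Rn$ source bits, without changing the joint law of the keys and edge messages.

Run $\ell$ independent copies of the code, pre-encoding copy $i$ in this way. Set $D_i$ keeps its keys from copies $i-1$ and $i$. The new keys are disjoint sets of source bits, and they are secret because the copies are independent. Their rate is $2R/\ell$.

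For the second statement, join $s$ to a node $x$ by $k$ edges. Join $x$ by one edge to a terminal $\tau_i$ for each nonzero $i\in\mathbb F_2^k$. For each $u\in\mathbb F_2^k$ with $u\cdot i=1$, put into $\mathcal B_i$ the set of edges entering the terminals $\tau_j$ with $u\cdot j=0$.

Take independent $n$-bit strings $w_1,\dots,w_k$ and send $K_i=\sum_ai_aw_a$ to $\tau_i$. These keys are pairwise independent. They are also secret, since $i$ lies outside the hyperplane $u^\perp$. As terminals have in-degree 1, $\mathbf R(\mathcal I)=1$. Routing disjoint sets of bits achieves SR rate $k/\ell$.

Conversely, fix an SR code of rate $R$. At most $kn$ bits are decoded. Each of the $\ell2^{k-1}$ pairs $(i,u)$ with $u\cdot i=1$ satisfies
$$Rn\le\Big|M_i\setminus\bigcup_{j:\,u\cdot j=0}M_j\Big| .$$

We sum these inequalities using the standard rectangle bound for the inner product [14]. Let $J=\{j:b\in M_j\}$. The bit $b$ is counted for $(i,u)$ exactly when $i\in J$ and $u\cdot j=1$ for all $j\in J$. Suppose such a pair exists, and let $r$ be the rank of $J$. Then $|J|\le2^{r-1}$, and there are $2^{k-r}$ choices of $u$. Each bit is thus counted at most $2^{k-1}$ times, which gives $\ell Rn\le kn$. ∎

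## VI. Concluding remarks

Under the unit-rate conditions of [2], source reconstruction costs a worst-case factor of $\varphi$ without secrecy and $4/3$ with secrecy. Against eavesdropped nodes in $d$-vertex-connected networks, it reduces the guarantee $d-t$ by a factor of at most $e/2$.

Three gaps remain.

1. For arbitrary non-secure instances, we have not determined the infimum of $\mathbf R_{\rm SR}/\mathbf R$. It is at most $1/\varphi$. It is at least $1/2$, by multicasting at the min-cut rate and extracting keys as in [2]. By Theorem III.2, a smaller upper bound would need more than Shannon-type inequalities.
2. For $t<d<d_0(t)$, Theorem IV.1 determines the worst-case SR capacity only within a constant factor.
3. The two bounds of Theorem V.1 differ by a logarithmic factor.

## Appendix

### A. Proof of Lemma III.1

Following [2], if a single edge separates a terminal $\tau$ from $s$, let $e_\tau$ be the first such edge. Let $C_j$ be the set of these edges over $\tau\in D_j$. We first recall the converse of [2, Thm. III.1]:

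$(\ast)$ For $i\ne j$, the set $C_j$ does not separate any terminal of $D_i$ from $s$.

Indeed, in a code of rate $R$, each $e\in C_j$ determines $K_j$, so $H(X_e|K_j)\le(1-R)n$. If $(\ast)$ failed, we would have $Rn=H(K_i|K_j)\le|C_j|(1-R)n$. This keeps $R$ bounded away from 1, contrary to $\mathbf R(\mathcal I)\ge 1$. Note that $(\ast)$ makes the sets $C_j$ disjoint.

Color the edges in topological order. If $e$ leaves $u\ne s$ and all edges entering $u$ have the same color, then $e$ *inherits* that color. Otherwise, $e$ gets color $i$ if $e\in C_i$, and a new private color if it lies in no $C_i$. Property 1 is immediate. Three facts follow by induction on the edge order.

- Every path from $s$ that ends in an edge of color $j\in[\ell]$ meets $C_j$.
- Every path from $s$ that ends in an edge of a private color contains the edge where that color was introduced.
- If every path from $s$ that ends in $e'$ contains an edge $e\ne e'$, then $e'$ inherits the color of $e$. This holds because the tail of $e'$ is not $s$, and each edge entering it either equals $e$ or has the same property.

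Suppose that all edges entering $\tau\in D_i$ have color $c$. By $(\ast)$ and the first fact, $c\notin[\ell]\setminus\{i\}$.

Suppose that $c$ is private and was introduced at $e'$. Then $e'$ separates $\tau$ from $s$, so $e_\tau$ exists. Since $e'\notin C_i$, the edge $e_\tau$ strictly precedes $e'$. Every path from $s$ ending in $e'$ extends to $\tau$ through later edges, so it already contains $e_\tau$. By the third fact, $e'$ inherited its color, a contradiction. Hence $c=i$. ∎

### B. Proof of Theorem III.2

Fix a code of rate $R$ with keys $K_i$, and let $f$ denote entropy divided by $n$. Take $\Omega,M_i,W_i,U_i,T,N,\rho$ from Section III-B. Their construction does not depend on the network. We combine the two objects by a convolution of submodular functions; see [15] for this operation.

Let $\Lambda=\{0,1,\dots,\ell,\top\}$ be the lattice with least element $0$, greatest element $\top$, and $1,\dots,\ell$ pairwise incomparable. Put $W_0=0$ and $W_\top=F^\Omega$, and let $K_0$ be constant. For $Z\subseteq\Omega\cup\{k_1,\dots,k_\ell\}$, let $\langle Z\rangle$ be its span, with $k_i$ standing for $U_i$. For $A\subseteq E$ and $\mu\in\Lambda$, define
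$$g_\mu(Z)=\frac RN\dim(\langle Z\rangle+W_\mu),\qquad f_\mu(A)=\begin{cases}f(X_A|K_\mu),&\mu\ne\top,\\0,&\mu=\top,\end{cases}$$
$$h(A\cup Z)=\min_{\mu\in\Lambda}\big[g_\mu(Z)+f_\mu(A)\big].$$

**• $h$ is a polymatroid:** It is monotone and vanishes on $\emptyset$. By (1), $W_\mu+W_\nu=W_{\mu\vee\nu}$. Also $W_{\mu\wedge\nu}\subseteq W_\mu\cap W_\nu$. Hence
$$g_\mu(Z)+g_\nu(Z')\ge g_{\mu\vee\nu}(Z\cup Z')+g_{\mu\wedge\nu}(Z\cap Z').$$

The functions $f_\mu$ satisfy the same inequality. If $\mu$ or $\nu$ is $\top$, this is monotonicity. Otherwise, subtract the identity
$$f(K_\mu)+f(K_\nu)=f(K_\mu,K_\nu)+f(K_{\mu\wedge\nu}),$$
which follows from pairwise independence, from the inequality
$$f(X_A,K_\mu)+f(X_{A'},K_\nu)\ge f(X_{A\cup A'},K_\mu,K_\nu)+f(X_{A\cap A'},K_{\mu\wedge\nu}).$$
Then use $f(X_{A\cup A'}|K_\mu,K_\nu)\ge f_{\mu\vee\nu}(A\cup A')$.

Adding the inequalities for $g$ and $f$ at minimizing $\mu$ and $\nu$ shows that $h$ is submodular.

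**• $h$ meets the constraints:** We have $h(Z)=g_0(Z)$. This gives additivity on $\Omega$ and all the conditions on the $k_i$, at rate $R\rho/N$. Taking $\mu=\top$ shows that no set has value above $h(\Omega)$. Taking $\mu=0$ gives $h(e)\le1$. The encoding constraints hold because they hold for every $f_\mu$.

It remains to check decoding. Let $A={\rm In}(\tau)$ with $\tau\in D_i$, so that $X_A$ determines $K_i$. In the minimum defining $h(A)$, the term $\mu=0$ is $f(X_A)=R+f(X_A|K_i)$, which equals the term $\mu=i$. A term $\mu=j\in[\ell]\setminus\{i\}$ satisfies
$$R+f(X_A|K_j)\ge2R\ge RT/N,$$
and $RT/N$ is the term $\mu=\top$. So the minimum is attained at $i$ or $\top$. At either one, adding $M_i$ changes nothing, and thus $h(M_i|A)=0$.

Letting $p\to1/\varphi$ and $R\to\mathbf R(\mathcal I)$ proves the bound. The argument of Section V-A uses only the conditions of Definition III.1, with each bit $b$ weighted by $h(b)$. It therefore bounds $\mathbf R^{\rm poly}_{\rm SR}$ as well, so the constant is best possible. ∎

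### C. Proof of Claim IV.1

Put $\gamma=(1-p)/(1-p/2)$. Since $(1-p/2)^2\ge1-p$, we have $\gamma\le\sqrt{1-p}$. For $m=t-j\ge1$, the AM–GM inequality gives
$$\frac{\Gamma(j,m)-\Gamma(t,0)}{\theta(1-p/2)^j}=dp\,\gamma^j\sum_{r=0}^{m-1}(1-p)^r-m\ \ge\ m\big(dp\,\gamma^{t-1}-1\big).$$
Consequently,
$$dp\,\gamma^{t-1}\ge1\quad\Longrightarrow\quad R_p=\Gamma(t,0)=\Delta\,p(1-p)^t. \tag{4}$$

**• The first statement:** If $d\ge2t+1$, then $p^*=2/(d+1)$ and $\gamma=1-1/d$. Bernoulli's inequality gives
$$dp^*\gamma^{t-1}\ge\frac{2(d-t+1)}{d+1}\ge1 .$$
If $d\le2t$, then $p^*=1/(t+1)$ and $\gamma=2t/(2t+1)$. In this case the hypothesis of (4) is exactly $d\ge d_0(t)$. Bernoulli's inequality also gives
$$d_0(t)\le\frac{(t+1)(2t+1)}{t+2}\le2t .$$

**• The remaining statements:** Let $k=\lfloor d/2\rfloor$ and $p=1/(k+1)$, so that $p\le2/(d+1)$. Since $d\ge2k\ge d_0(k)$, the hypothesis of (4) holds for every $t\le k$. For $0\le j<d$, let
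$$Q(j)=\frac{\Gamma(j,0)}{d-j}=\frac{\Delta\,p(1-p)^j}{d-j}.$$
The ratio $Q(j+1)/Q(j)$ is at most 1 when $d-j\ge k+1$, and at least 1 when $d-j\le k+1$. So $Q$ is minimized at $j=k$. Substituting $d=2k$ or $d=2k+1$ gives
$$Q(k)=\frac{\Phi(d,k)}{d-k}=\kappa_k .$$

For $t\le k$, (4) yields $R_p=(d-t)Q(t)\ge\kappa_k(d-t)$.

For $t>k$ and $0\le j\le t$, write
$$\frac{\Gamma(j,t-j)}{d-t}=\theta(1-p/2)^j\Big[1+\frac{j-d(1-\gamma^j)}{d-t}\Big].$$
The numerator $j-d(1-\gamma^j)$ is nonnegative, because $1-\gamma=1/(2k+1)\le1/d$. The expression is therefore nondecreasing in $t$, and we may lower $t$ to $\max\{j,k\}$. If $j\ge k$, the result is $Q(j)\ge\kappa_k$. If $j<k$, it is $\Gamma(j,k-j)/(d-k)$, which is at least $Q(k)$ by (4).

Finally, treating $k$ as real,
$$\frac{{\rm d}}{{\rm d}k}\ln\kappa_k=\frac2{2k+1}-\ln\Big(1+\frac1k\Big)<0,$$
and $\kappa_k=\frac{2k+1}{k+1}(1+1/k)^{-k}\to2/e$. ∎
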